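# Using Taylor-Point Updating to Match the Halving Algorithm for Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian process prior, the Halving algorithm makes at most $\log_2(1/\mu)$ mistakes, where $\mu$ is the prior probability of fitting all the labels. This guarantee can be exponentially smaller than any bound in terms of margin and dimension, but its known implementations rely on Markov chain sampling. We give a deterministic online method that makes $O(\log(1/\mu))$ mistakes for every kernel. It spends $O(M^2)$ flops on its $M$-th mistake, which is the cost of the second-order Perceptron. On non-separable data, its number of mistakes is at most a universal constant times the negative log marginal likelihood of Gaussian process classification. The method keeps a separate, occasionally updated Taylor point for each stored example, as Xiong and Freund do in their Frank-Wolfe method. Each update raises a potential function by a constant, and a dimension-free Gaussian inequality bounds that potential by the Bayesian benchmark.

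## 1. Introduction

We consider online binary classification with a kernel. In round $t=1,\dots,n$ the learner holds a vector $w$ in a Hilbert space, sees a feature vector $x_t$, predicts the sign of $\langle w,x_t\rangle$, and receives a label $y_t\in\{-1,1\}$. We write $a_t:=y_tx_t$ and count a mistake whenever $\langle w,a_t\rangle\le 0$. The sequence is arbitrary, and $M$ denotes the number of mistakes.

For the analysis we identify a subspace containing all the $x_t$ with $\mathbb R^p$. Here $p$ may be as large as $n$, and the learner need not know it. If $g\sim P:=N(0,I_p)$, then $x\mapsto\langle g,x\rangle$ is the Gaussian process whose covariance is the kernel. Our benchmark is

$$
\mathcal L_\delta:=-\ln\ \mathbb E_{g\sim P}\exp\Big(-\sum_{t=1}^n h_\delta(\langle a_t,g\rangle)\Big),\qquad \delta\ge0. \tag{1.1}
$$

For $\delta>0$, $h_\delta(s):=(1-s/\delta)_+$ is the hinge loss. For $\delta=0$, we set $h_0(s):=0$ if $s>0$ and $h_0(s):=+\infty$ otherwise.

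**Assumption 1.1.**

1. $\mathcal L_\delta<\infty$. This is automatic for $\delta>0$, and for $\delta=0$ it means that the data are strictly separable.
2. Inner products of feature vectors are obtained by kernel evaluations.
3. Arithmetic is exact, and comparisons and square roots count as flops.

### 1.1. Examples of guarantees expressed by the benchmark

**Halving.** We have $\mathcal L_0=\ln(1/\mu)$, where
$$\mu:=P\{g:\langle a_t,g\rangle>0\text{ for all }t\}$$
is the Gaussian measure of the version space. Halving [12] predicts by a $P$-weighted vote of the consistent hypotheses and makes at most $\log_2(1/\mu)$ mistakes. No deterministic learner does better in general: with orthonormal $x_t$ an adversary forces $n$ mistakes, and $\mu=2^{-n}$.

**PAC-Bayesian bounds.** By the Gibbs variational principle,
$$\mathcal L_\delta=\min_Q\Big\{\mathrm{KL}(Q\,\|\,P)+\mathbb E_{g\sim Q}\sum_t h_\delta(\langle a_t,g\rangle)\Big\}.$$
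The minimum is over all distributions, not only Gaussian ones. The Weighted Majority vote [13] with the weights in (1.1) makes $O(\mathcal L_\delta)$ mistakes.

**Gaussian process classification.** Let $\varphi:\mathbb R\to(0,1)$ be log-concave and differentiable, with $\varphi(s)+\varphi(-s)=1$ and $\varphi'(0)>0$. The logistic and probit links are examples. The marginal likelihood of the labels is
$$Z_\varphi:=\mathbb E_{g\sim P}\prod_t\varphi(\langle a_t,g\rangle),$$
and the exact Bayes classifier makes at most $\log_2(1/Z_\varphi)$ mistakes. We show in Section 4 that $\mathcal L_\delta\le\log_2(1/Z_\varphi)$ for a suitable $\delta$.

### 1.2. Motivation and literature review

The volume of the version space is a standard measure of how well a kernel suits a labeling. It controls PAC-Bayesian risk bounds [15], and it has been used to predict the generalization of wide neural networks [23]. The obstacle to attaining the bounds above is computational, because every vote involves a high-dimensional integral.

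The Bayes point literature [7, 19] replaces the vote by one classifier, the centroid of the version space. By Grünbaum's inequality for log-concave measures, this loses only a constant factor [6]. The centroid must still be estimated by a random walk [3]. For example, the sampler of [5] uses roughly $M^2$ membership tests per sample from a warm start, and a direct test costs $O(M^2)$ flops. Deterministic substitutes include expectation propagation [16] and the analytic center machine [21]. We know of no mistake bound of order $\ln(1/\mu)$ for either.

The inexpensive learners have guarantees of a different kind. The Perceptron makes at most $\gamma^{-2}$ mistakes on data with margin $\gamma$ [17]. The second-order Perceptron [4] refines this using the spectrum of the data, at $O(M^2)$ flops per mistake.

Cutting-plane methods give mistake bounds of order $p$ times a logarithm [14, 22]. Their cost per step was reduced to $O(p^2)$ using randomization and fast matrix multiplication [8, 11]. A recent preprint [18] obtains optimal oracle complexity across all dimensions deterministically, with quadratic work per iteration. Worst-case bounds in dimension and margin do not imply the Halving bound, however. Proposition 4.3 gives a kernel on $N$ points for which every such bound is $\Omega(\sqrt N)$, while $\ln(1/\mu)=O(\ln N)$.

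This leaves a question that is implicit in the Bayes point literature:

> *Can a learner attain the Halving bound up to a constant factor, for every kernel, at the cost per update of the second-order Perceptron?*

To our knowledge this was unresolved even for randomized learners. We also know of no earlier deterministic polynomial-time learner that has been shown to attain the bound.

Our starting point is the method of Xiong and Freund [25] for empirical risk minimization. They expand each observation's gradient around its own Taylor point, aggregate the expansions in one quadratic model, and refresh only a few Taylor points at a time. We apply this idea to a barrier for the version space.

Several other ingredients are borrowed. Log-determinant potentials, and the removal of constraints with small leverage, are due to Vaidya [22]. Stale slacks go back to [2, 10], and [18], the closest work algorithmically, maintains a matrix of reference slacks by rank-one changes. A potential that gains when a quadratic model is re-expanded appears in [9], for portfolio selection. Our truncated line step follows Wolfe [24], and bounding mistakes by the growth of a dual objective follows [20]. We claim no novelty for worst-case bounds in dimension and margin.

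### 1.3. Contributions

- We answer the question affirmatively. Our deterministic method, the Taylor-point Updating Perceptron (TUP), makes $O(\mathcal L_\delta)$ mistakes on every sequence. The constant is universal, and there is no additional dependence on $n$, $p$, the margin or the norms of the features.
- The $M$-th mistake costs $O(M^2)$ flops in the worst case. With explicit features the cost is $O(p^2)$, however many mistakes have occurred.
- For Gaussian process classification, TUP matches the mistake bound of exact Bayesian inference up to a constant factor, with no assumption on the labels.
- The link between the algorithm and the benchmark is a dimension-free inequality between a Gaussian integral and a determinant (Lemma 3.8).

### 1.4. Outline

Section 2 describes TUP and the cost of its steps. Section 3 states and proves the mistake bounds. Section 4 treats Gaussian process classification and separable data, and gives the separation from margin bounds. Section 5 records limitations.

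### 1.5. Notation

We write $s_+:=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. A prime marks the value of a quantity after a step, and $\Delta$ marks its change. The margin of a separable sequence is $\gamma:=\max_{\|u\|\le1}\min_t\langle u,a_t\rangle/\|a_t\|$. The maximum of an empty set is $-\infty$.

## 2. A Perceptron with Taylor-point Updating (TUP)

TUP stores a set $S$ of rounds on which it made mistakes, with multipliers $\lambda_i$, and predicts with
$$w:=\sum_{i\in S}\lambda_ia_i .$$
The multipliers stay in $[0,U]$, where $U:=35/\delta$, and $U:=\infty$ if $\delta=0$.

Only the multipliers in an *active* subset $A\subseteq S$ can change. Each $i\in A$ has a *Taylor point* $b_i>0$, a *weight* $c_i$, and a *side* $o_i\in\{+1,-1\}$. The Taylor points determine a matrix and its leverage scores:
$$
v_i:=\frac{a_i}{b_i},\qquad H:=I+\sum_{i\in A}v_iv_i^\top,\qquad \sigma_i:=v_i^\top H^{-1}v_i\in[0,1).
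$$
We also define the scaled distances from $\lambda_i$ to the two ends of $[0,U]$, and two residuals:
$$
\pi_i^{+}:=b_i\lambda_i,\qquad \pi_i^{-}:=b_i(U-\lambda_i),\qquad r_i:=c_i-\pi_i^{o_i},\qquad \rho_i:=c_i-\min\{\pi_i^+,\pi_i^-\}.
$$
Thus $r_i\le\rho_i$. When $\delta=0$, every side is $+1$ and $r_i=\rho_i$.

The method is driven by the potential
$$
\Phi:=25\ln\det H+2\delta\sum_{i\in S}\lambda_i-\|w\|^2-\sum_{i\in A}r_i^2. \tag{2.1}
$$
With everything else fixed, $\Phi$ is a strictly concave quadratic in the active multipliers $\lambda_A$. Indeed, if each active $\lambda_i$ changes by $\xi_i/b_i$, then
$$
\Delta\Phi=2\sum_{i\in A}d_i\xi_i-\|\xi\|^2-\Big\|\sum_{i\in A}\xi_iv_i\Big\|^2, \tag{2.2}
$$
where
$$d_i:=o_ir_i-\frac{s_i}{b_i},\qquad s_i:=\langle a_i,w\rangle-\delta .$$
Let $\lambda_A^\star$ be the unconstrained maximizer, which is characterized by $d=0$.

The name "Taylor point" comes from this condition. For $o_i=+1$, the equation $d_i=0$ reads
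$$
\lambda_i=\Big[\frac1{b_i}-\frac{s_i-b_i}{b_i^2}\Big]+\frac{c_i-2}{b_i}. \tag{2.3}
$$
The minimizer of $\frac12\|w\|^2-\sum_i\ln s_i$ has multipliers $1/s_i$, and the bracket is the Taylor approximation of $1/s_i$ at $b_i$. We will keep $c_i-2\ge100\sigma_i$, so the last term stands in for the gradient of a volumetric barrier at the Taylor points. For $o_i=-1$, equation (2.3) holds with $U-\lambda_i$ and $-s_i$ in place of $\lambda_i$ and $s_i$. This side serves examples that the method has stopped trying to fit.

**Definition 2.1 (Steps).** A *maintenance step* is the first of the following that applies. If none applies, the state is *settled*.

- **Update**, if $\max_{i\in A}\rho_i\ge1$. Let $j$ attain the maximum, and set $o_j$ to the side with the smaller of $\pi_j^+,\pi_j^-$. Multiply $b_j$ by $1+\zeta$, where $\zeta:=1/(50c_j)$. Then set
$$c_j\leftarrow c_j-100(\sigma_j-\sigma_j'),\qquad c_i\leftarrow\max\{c_i,\,2+100\sigma_i'\}\quad(i\ne j).$$
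- **Drop**, if some $j\in A$ has $\sigma_j\le1/5000$. Remove $j$ from $A$, but keep it in $S$ with its current multiplier. Set $c_i\leftarrow\max\{c_i,\,2+100\sigma_i'\}$ for the remaining active $i$.
- **Move**, if $d\ne0$. Set $\lambda_A\leftarrow\lambda_A+\theta(\lambda^\star_A-\lambda_A)$, using the largest $\theta\in[0,1]$ for which $\max_i\rho_i\le1$ afterwards.

The fourth step is applied only to a settled state and an example with $\langle w,a_t\rangle\le0$.

- **Insert.** Using the current $H$, set
$$b_t:=\max\Big\{6\delta,\ 10\sqrt{a_t^\top H^{-1}a_t}\Big\},\qquad q:=H^{-1}v_t .$$
For each $i\in A$, set $\lambda_i\leftarrow\lambda_i-3\langle v_i,q\rangle/b_i$. Then add $t$ to $S$ and $A$, with $\lambda_t:=3/b_t$, $c_t:=3$ and $o_t:=+1$.

Ties are broken by smallest index. There are two natural rules for scheduling these steps.

**Definition 2.2 (Rule-Settle).** After a mistake, Insert the example, and then take maintenance steps until the state is settled.

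**Definition 2.3 (Rule-Single).** After a mistake, Insert the example if the state is settled. Otherwise take one maintenance step and discard the example.

> **Algorithm 2.1 (TUP).**
>
> 1. **Input:** $\delta\ge0$ and a Rule. Set $S=A=\emptyset$, so that $w=0$ and the state is settled.
> 2. **For** $t=1,2,\dots,n$:
>    - Predict the sign of $\langle w,x_t\rangle$ and observe $y_t$.
>    - If $\langle w,a_t\rangle\le0$, apply the Rule.

A Move can change every slack $s_i$, but it leaves $H$ unchanged because $H$ depends only on the Taylor points. Each of the other steps changes $H$ by a matrix of rank at most one. This is why the steps are cheap.

**Proposition 2.4.** *Let $m:=|A|$. At all times $m\le\min\{M,\,5000p+1\}$. Each step takes $O((m+1)^2)$ flops, and an Insert also takes $m+1$ kernel evaluations. With explicit features in $\mathbb R^p$, a step takes $O(p^2)$ flops, a prediction takes $O(p)$ flops, and $O(p^2)$ numbers are stored.*

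*Proof.* The active set grows only by an Insert, which starts from a settled state. In such a state
$$\frac m{5000}\le\sum_{i\in A}\sigma_i=\operatorname{tr}(I-H^{-1})\le p .$$

Let $K_A$ be the Gram matrix of the active $a_i$, and let $B:=\operatorname{diag}(b_i)$. We maintain $K_A$, the matrix $G:=(B^2+K_A)^{-1}$, and the active slacks. For a new example let $k:=(\langle a_i,a_t\rangle)_{i\in A}$. The Woodbury identity and (2.2) give
$$
\sigma_i=1-b_i^2G_{ii},\qquad \lambda_A^\star-\lambda_A=GBd,\qquad a_t^\top H^{-1}a_t=\|a_t\|^2-k^\top Gk .
$$
They also show that an Insert changes the old active multipliers by $-3Gk/b_t$.

An Update changes one diagonal entry of $G^{-1}$. An Insert or a Drop adds or deletes one row and column. In each case $G$ is refreshed in $O((m+1)^2)$ flops. The slack of a new example is known from its prediction, and the active slacks change by $K_A\Delta\lambda_A$. The step-size of a Move comes from a ratio test on at most $2m$ linear inequalities.

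With explicit features we also maintain $w$, at cost $O((m+1)p)$ per step, and inactive examples need not be kept. ∎

## 3. Mistake Guarantees

We first state the guarantees for the two rules. Their proofs are in Section 3.1.

**Theorem 3.1.** *Under Assumption 1.1, TUP with Rule-Settle satisfies*
$$M\le10^5\,\mathcal L_\delta ,$$
*and it takes at most $5\cdot10^6\,\mathcal L_\delta$ steps in total.*

Together with Proposition 2.4, this bounds the total work.

**Corollary 3.2.** *In the setting of Theorem 3.1, each prediction takes $O(\mathcal L_\delta)$ kernel evaluations and flops. All the steps together take*
$$O\big(\mathcal L_\delta\cdot\min\{\mathcal L_\delta,p\}^2\big)$$
*flops.*

Rule-Single makes the cost of each mistake a worst-case bound, at the price of a larger constant.

**Theorem 3.3.** *Under Assumption 1.1, TUP with Rule-Single makes at most $5\cdot10^6\,\mathcal L_\delta$ mistakes. The update after its $M$-th mistake takes $O(\min\{M,p\}^2)$ flops and at most $M$ kernel evaluations.*

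Table 1 compares these results with earlier ones in the separable case.

**Table 1.** *Mistake bounds on separable data with margin $\gamma$ and version-space measure $\mu$. The work column excludes the cost of predicting.*

| Method | Mistakes | Work per mistake | Deterministic |
|---|---|---|---|
| Kernel Perceptron [17] | $\gamma^{-2}$ | $O(1)$ | yes |
| Second-order Perceptron [4] | depends on margins and spectrum | $O(M^2)$ | yes |
| Cutting planes [8] | $O(p\ln(p/\gamma))$ | $O(p^2)$ amortized | no |
| Cutting planes [18] | worst case in $p$ and $\gamma$ | $O(p^2)$ | yes |
| Halving or Bayes point by sampling [5, 6] | $O(\ln(1/\mu))$ | Markov chain in dimension $M$ | no |
| **TUP (Theorem 3.3)** | $O(\ln(1/\mu))$ | $O(\min\{M,p\}^2)$ | yes |

### 3.1. Proofs of results

We show that $\Phi$ grows in proportion to the number of steps, and then that $\Phi=O(\mathcal L_\delta)$.

Call a state *valid* if $0\le\lambda_i\le U$ for all $i\in S$ and, for all $i\in A$,
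$$
b_i\ge6\delta,\qquad \min\{\pi_i^+,\pi_i^-\}\ge0.99,\qquad 2+100\sigma_i\le c_i\le102. \tag{3.1}
$$
The initial state is valid and has $\Phi=0$. The middle condition in (3.1) implies $0\le\lambda_i\le U$, and inactive multipliers never change. So it is enough to check (3.1) after each step.

We use two facts repeatedly. First, $\pi_i^++\pi_i^-=b_iU\ge210$ whenever $b_i\ge 6\delta$. Second, $\sum_{i\in A}\sigma_i=\operatorname{tr}(I-H^{-1})$ does not increase when $H$ decreases in the semidefinite order.

**Lemma 3.4.** *An Insert preserves validity and increases $\Phi$ by at least $3/20$.*

*Proof.* We have $b_t>0$, because $a_t\neq0$ when $\delta=0$. Put $\tau^2:=v_t^\top H^{-1}v_t\le1/100$ and $\xi_i:=-3\langle v_i,q\rangle$. With sums over the old active set,
$$
\Delta w=3v_t+\sum_i\xi_iv_i=3v_t-3(H-I)q=3q .
$$
Consequently $\|\Delta w\|^2+\|\xi\|^2=9q^\top Hq=9\tau^2$.

The old residuals become $r_i-o_i\xi_i$, the new residual is $0$, and $\det H$ is multiplied by $1+\tau^2$. Expanding (2.1) gives
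$$
\Delta\Phi=25\ln(1+\tau^2)+\frac{6(\delta-\langle a_t,w\rangle)}{b_t}+2\sum_id_i\xi_i-9\tau^2 .
$$
The state was settled, so $d=0$. Also $\langle a_t,w\rangle\le0$ and $25\ln(1+\tau^2)\ge24\tau^2$. Hence
$$\Delta\Phi\ge15\tau^2+6\delta/b_t .$$
By the choice of $b_t$, either $\tau^2=1/100$ or $b_t=6\delta$. In both cases $\Delta\Phi\ge3/20$.

For the new index, $\pi_t^+=3$, $\pi_t^-\ge207$ and $\sigma_t'=\tau^2/(1+\tau^2)\le1/100$, so (3.1) holds. For an old index, $\sigma_i'\le\sigma_i$ and $c_i$ is unchanged. Before the step $\rho_i<1$, so $\pi_i^\pm\ge1+100\sigma_i$. By Cauchy–Schwarz, $|\xi_i|\le3\tau\sqrt{\sigma_i}$. After the step both $\pi_i^+$ and $\pi_i^-$ are therefore at least
$$
1+100\sigma_i-0.3\sqrt{\sigma_i}\ \ge\ 1-\frac{0.09}{400}\ \ge\ 0.99. \qquad ∎
$$

The next lemma limits the number of Taylor-point updates. An Update lowers the determinant, but it lowers the sum of squared residuals by more.

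**Lemma 3.5.** *An Update preserves validity and increases $\Phi$ by at least $1/250$.*

*Proof.* Let $\pi:=\min\{\pi_j^+,\pi_j^-\}$, so that $c_j-\pi=\rho_j\ge1$. If the side of $j$ changes, its old residual had absolute value at least $210-\pi-c_j$. This is at least $c_j-\pi$, because $c_j\le102$. So resetting the side does not decrease $\Phi$, and afterwards
$$
r_j\ge1,\qquad r_j+\pi=c_j,\qquad r_i\le\rho_i\le r_j\quad\text{for all }i\in A .
$$

Changing $b_j$ gives $H'=H-\eta v_jv_j^\top$, where $\eta:=1-(1+\zeta)^{-2}\le2\zeta$. By concavity of the logarithm, and since $100\sigma_j\le c_j$,
$$
25\,\Delta\ln\det H=25\ln(1-\eta\sigma_j)\ge25\sigma_j\ln(1-\eta)\ge-50\zeta\sigma_j\ge-0.01. \tag{3.2}
$$

The Sherman–Morrison formula gives $\sigma_j'=(1-\eta)\sigma_j/(1-\eta\sigma_j)$. Hence $D:=100(\sigma_j-\sigma_j')$ satisfies
$$0\le D\le100\eta\sigma_j\le2\zeta c_j=0.04 .$$
For $i\ne j$ let $e_i:=c_i'-c_i$. We have $\sigma_i'\ge\sigma_i$, so (3.1) gives $0\le e_i\le100(\sigma_i'-\sigma_i)$. The total leverage does not increase, and therefore $\sum_{i\ne j}e_i\le D$.

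The new residuals are $r_j'=r_j-D-\zeta\pi$ and $r_i'=r_i+e_i$. Using $r_i\le r_j$, $r_j>0$ and $\zeta\pi\le0.02$, we obtain
$$
\begin{aligned}
\Delta\sum_{i\in A}r_i^2&\le-2r_j(D+\zeta\pi)+(D+\zeta\pi)^2+2r_jD+D^2\\
&\le-2\zeta r_j\pi+0.0052 .
\end{aligned}
$$
Since $r_j\ge1$ and $\pi\ge0.99$,
$$
2\zeta r_j\pi=\frac1{25}\Big(\frac1{r_j}+\frac1\pi\Big)^{-1}\ge0.0196 .
$$
With (3.2), this yields $\Delta\Phi\ge0.0196-0.0052-0.01\ge1/250$.

Finally, $b_j$ and $\pi_j^\pm$ do not decrease, and the new weights satisfy $2+100\sigma_i'\le c_i'\le102$ by construction. ∎

**Lemma 3.6.** *A Drop preserves validity and decreases $\Phi$ by at most $1/20$. A Move preserves validity and does not decrease $\Phi$.*

*Proof.* A Drop changes $25\ln\det H$ by $25\ln(1-\sigma_j)\ge-0.006$. As in the previous proof, the remaining weights increase by amounts $e_i\ge0$ with $\sum_ie_i\le100\sigma_j\le0.02$. No Update was applicable, so every $r_i<1$. The sum of squared residuals therefore grows by at most $2(0.02)+(0.02)^2$, and removing $r_j^2$ only helps. The total loss is below $1/20$, and (3.1) holds by construction.

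A Move travels toward the maximizer of a concave function, so $\Phi$ does not decrease. Afterwards $\rho_i\le1$, which gives $\pi_i^\pm\ge c_i-1\ge1$. The other conditions in (3.1) are unaffected. ∎

**Lemma 3.7.** *Under either rule, every state reached is valid. In any such state, the number $N_I$ of Inserts and the total number $N_{\rm all}$ of steps taken so far satisfy*
$$N_I\le10\,\Phi,\qquad N_{\rm all}\le500\,\Phi .$$

*Proof.* Validity follows by induction. Let $N_U$ count the Updates. There are at most $N_I$ Drops, so Lemmas 3.4–3.6 give
$$\Phi\ge \frac{N_I}{10}+\frac{N_U}{250}.$$

A Move leaves the leverages unchanged. After a Move, either $\max_i\rho_i=1$ and the next step is an Update, or the state is settled. So the maintenance steps following each Insert contain at most one more Move than they contain Updates. There are thus at most $N_U+N_I$ Moves, and $N_{\rm all}\le3N_I+2N_U\le500\,\Phi$. ∎

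We now turn to the upper bound on $\Phi$. In the next lemma the exponent is linear in $\beta$. This is essential, because it must outweigh a term that is quadratic in $\beta$.

**Lemma 3.8.** *Let $v_1,\dots,v_m\in\mathbb R^p$, $z_1,\dots,z_m\in\mathbb R$ and $0<\beta\le1/5$. Then*
$$
\mathbb E_{g\sim P}\exp\Big(-\beta\sum_{i=1}^m|\langle v_i,g\rangle+z_i|\Big)\le\det\Big(I+\sum_{i=1}^mv_iv_i^\top\Big)^{-0.19\beta}.
$$

*Proof.* For a standard normal $X$ and any real $s$, we have the classical identity $e^{-|s|}=\mathbb E\exp(-s^2/(2X^2))$; see [1]. With $\omega:=\min\{1,\beta^2/X^2\}$, it gives
$$e^{-\beta|s|}\le\mathbb E\,e^{-\omega s^2/2}.$$
Take independent copies $\omega_1,\dots,\omega_m$, also independent of $g$. For fixed $\omega_i$, completing the square gives
$$
\mathbb E_g\exp\Big(-\frac12\sum_i\omega_i(\langle v_i,g\rangle+z_i)^2\Big)\le\det\Big(I+\sum_i\omega_iv_iv_i^\top\Big)^{-1/2}.
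$$

Define the deterministic numbers $\tau_i^2:=v_i^\top(I+\sum_{k<i}v_kv_k^\top)^{-1}v_i$. By the matrix determinant lemma, $\det(I+\sum_iv_iv_i^\top)=\prod_i(1+\tau_i^2)$. Since every $\omega_k\le1$, the same lemma gives
$$
\det\Big(I+\sum_i\omega_iv_iv_i^\top\Big)=\prod_i\Big(1+\omega_iv_i^\top\Big(I+\sum_{k<i}\omega_kv_kv_k^\top\Big)^{-1}v_i\Big)\ge\prod_i(1+\omega_i\tau_i^2).
$$
By independence, the expectation in the statement is at most $\prod_i\psi(\tau_i)$, where $\psi(\tau):=\mathbb E(1+\omega\tau^2)^{-1/2}$. It remains to prove
$$
-\ln\psi(\tau)\ge0.19\,\beta\ln(1+\tau^2)\qquad\text{for all }\tau\ge0. \tag{3.3}
$$

For $s\in[0,1]$, concavity gives $\Pr(|X|\le s)\ge0.68s$ and $1-(1+s)^{-1/2}\ge0.29s$. Note that $0.68\cdot0.29>0.19$. We also use $-\ln\psi\ge1-\psi$ and $\ln(1+\tau^2)\le\min\{\tau,\tau^2\}$.

*Case $\tau\le1$.* On the event $|X|\le\beta$ we have $\omega=1$. Hence $1-\psi(\tau)\ge0.68\beta\cdot0.29\tau^2$, and (3.3) follows.

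*Case $1\le\tau\le1/\beta$.* On the event $|X|\le\beta\tau$ we have $\omega\tau^2\ge1$. Hence $1-\psi(\tau)\ge0.68\beta\tau\cdot0.29$, and (3.3) follows.

*Case $\tau\ge1/\beta$.* Here
$$
\psi(\tau)\le\frac{\mathbb E\,\omega^{-1/2}}{\tau}=\frac{\mathbb E\max\{|X|,\beta\}}{\beta\tau}\le\frac{\sqrt{2/\pi}+\beta^2/\sqrt{2\pi}}{\beta\tau}\le\frac{0.815}{\beta\tau}.
$$
So $-\ln\psi(\tau)\ge0.2+\ln(\beta\tau)$. On the other hand, $1+\tau^2\le(\beta\tau)^2(1+\beta^{-2})$ and $\beta\ln(1+\beta^{-2})\le1$. The right-hand side of (3.3) is therefore at most $0.19+\ln(\beta\tau)$. ∎

**Lemma 3.9.** *Every valid state satisfies $\Phi\le9800\,\mathcal L_\delta$.*

*Proof.* Let $\alpha:=1/70$. For every $i\in S$ and every real $s$,
$$
h_\delta(s)\ge2\alpha\lambda_i(\delta-s)_+=\alpha\lambda_i(\delta-s)+\alpha\lambda_i|s-\delta| . \tag{3.4}
$$
For $\delta>0$ this holds because $2\alpha\lambda_i\le2\alpha U=1/\delta$. For $\delta=0$ it is immediate from the definition of $h_0$.

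In (1.1), apply (3.4) to the rounds in $S$ and $h_\delta\ge0$ to the other rounds. Discard the absolute-value terms of the inactive indices, and use $b_i\lambda_i\ge0.99$ for the active ones. With $\beta:=0.99\alpha$, this gives
$$
e^{-\mathcal L_\delta}\le e^{-\alpha\delta\sum_{i\in S}\lambda_i}\ \mathbb E_g\Big[e^{\alpha\langle w,g\rangle}\exp\Big(-\beta\sum_{i\in A}\big|\langle v_i,g\rangle-\delta/b_i\big|\Big)\Big].
$$

For any measurable $F\ge0$, a Gaussian shift gives
$$\mathbb E\big[e^{\alpha\langle w,g\rangle}F(g)\big]=e^{\alpha^2\|w\|^2/2}\,\mathbb E F(g+\alpha w).$$
Lemma 3.8 with $z_i:=\alpha\langle v_i,w\rangle-\delta/b_i$ then yields
$$
\mathcal L_\delta\ge\alpha\delta\sum_{i\in S}\lambda_i-\frac{\alpha^2}2\|w\|^2+0.19\,\beta\ln\det H .
$$
Multiply by $2/\alpha^2=9800$, and note that $\ln\det H\ge0$ and $\lambda_i\ge0$. We conclude that
$$
9800\,\mathcal L_\delta\ge140\,\delta\sum_{i\in S}\lambda_i-\|w\|^2+26\ln\det H\ge\Phi. \qquad ∎
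$$

*Proof of Theorems 3.1 and 3.3.* By Lemmas 3.7 and 3.9, after any number of steps under either rule,
$$N_I\le98000\,\mathcal L_\delta,\qquad N_{\rm all}\le4.9\cdot10^6\,\mathcal L_\delta .$$
In particular, the maintenance loop of Rule-Settle always terminates. Under Rule-Settle we have $M=N_I$, and under Rule-Single we have $M=N_{\rm all}$. The cost bound in Theorem 3.3 is Proposition 2.4. ∎

## 4. Specializing to Gaussian Process Classification and Separable Data

Throughout this section TUP uses Rule-Settle. The first result compares it with exact Bayesian inference.

**Corollary 4.1.** *Let $\varphi$ be a link as in Section 1.1, and run TUP with $\delta:=\ln2/(2\varphi'(0))$. For every kernel and every labeled sequence,*
$$M\le10^5\log_2(1/Z_\varphi).$$

In the batch setting, TUP finds a sparse consistent classifier in time governed by the version-space measure.

**Corollary 4.2.** *Consider a separable sample of size $n$, and let $\mathcal L:=\ln(1/\mu)$. Cycle TUP through the sample with $\delta=0$ until a pass has no mistakes. The result is a consistent kernel classifier with at most $10^5\mathcal L$ support vectors. It is found using $O(n\mathcal L)$ kernel evaluations and $O(n\mathcal L^2+\mathcal L^3)$ flops.*

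The next proposition shows that Theorem 3.1 cannot be derived from a margin bound. It uses the Brownian kernel $\min\{i,j\}$ on $\{1,\dots,N\}$. The features are $x(i)=e_1+\dots+e_i$, where the $e_i$ are the standard basis vectors, and they span $N$ dimensions.

**Proposition 4.3.** *Let $N=2k^2$ for a positive integer $k$.*

1. *If the labels come from a function on $\{1,\dots,N\}$ with $\nu$ sign changes, then*
$$\mathcal L_0\le(\nu+1)\big(7+\tfrac32\ln N\big).$$
2. *The threshold function that changes sign after $N/2$ has margin at most $(2N)^{-1/2}$ on $\{1,\dots,N\}$.*
3. *Every deterministic learner makes $\sqrt{N/2}$ mistakes on some sequence from this domain that has margin at least $(2N)^{-1/2}$.*

TUP therefore learns this threshold with $O(\ln N)$ mistakes, in any order of presentation. Any guarantee that depends only on the kernel, the domain and a lower bound on the margin is at least $\sqrt{N/2}$ here. This includes guarantees that use the dimension or an effective dimension of the domain.

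**Remark 4.4.** The analysis uses nothing about a mistake except $\langle w,a_t\rangle\le0$. It therefore covers multiclass and structured prediction, with $a_t$ equal to the feature vector of the correct output minus that of the predicted output. In the separable case, $\mu$ becomes the probability that a Gaussian scoring function ranks every correct output strictly first.

### 4.1. Proofs of results

*Proof of Corollary 4.1.* The function $-\ln\varphi$ is convex and nonnegative. Its tangent at $0$ is $\ln2-2\varphi'(0)s=(\ln2)(1-s/\delta)$. Hence $-\ln\varphi\ge(\ln2)\,h_\delta$. Since $\ln2<1$, Jensen's inequality gives
$$
Z_\varphi\le\mathbb E\Big[\big(e^{-\sum_th_\delta(\langle a_t,g\rangle)}\big)^{\ln2}\Big]\le e^{-\mathcal L_\delta\ln2}.
$$
So $\mathcal L_\delta\le\log_2(1/Z_\varphi)$, and Theorem 3.1 applies. ∎

*Proof of Corollary 4.2.* Repeating examples does not change $\mathcal L_0$. Theorem 3.1 therefore bounds the mistakes over all passes by $M\le10^5\mathcal L$, and there are at most $M+1$ passes. If we cache the kernel values between the stored examples and the sample, at most $nM$ evaluations are needed, and each pass takes $O(nM)$ flops for predictions. Corollary 3.2 bounds the remaining work. ∎

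*Proof of Proposition 4.3.* (1) The process $W_i:=\langle g,x(i)\rangle$ is a Gaussian random walk with $W_0=0$. Divide the domain into $\nu+1$ runs of constant label. For a run $\{s,\dots,s+\ell\}$ with label $y$, impose two conditions:

- $yW_s\in(0,1]$;
- if $\ell\ge1$, all partial sums of $yg_{s+1},\dots,yg_{s+\ell}$ are positive, and their total is at most $1$.

These conditions give the correct signs throughout the run, and they ensure $|W_{s+\ell}|\le2$.

Given the conditions for the earlier runs, $|W_{s-1}|\le2$. The first condition then asks $g_s$ to lie in a unit interval inside $[-3,3]$, which has probability at least $0.0044$.

For the second condition, the total lies in $(0,1]$ with probability at least $0.24/\sqrt\ell$. Whenever the total is positive, some cyclic shift of the increments has all partial sums positive. To find one, start just after the last minimum of the partial sums, counting the empty sum. By exchangeability, the second condition has probability at least $0.24\,\ell^{-3/2}$, independently of the preceding increments.

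Each run thus contributes a factor of at least $e^{-7}N^{-3/2}$ to a lower bound on $\mu$.

(2) Suppose $\|u\|\le1$ and $u$ has margin $\gamma$. The values $\langle u,x(N/2)\rangle$ and $\langle u,x(N/2+1)\rangle$ have opposite signs and absolute values at least $\gamma\sqrt{N/2}$. They differ by $|u_{N/2+1}|\le1$. Hence $\gamma\le(2N)^{-1/2}$.

(3) Present the points $2kj$ for $j=1,\dots,k$, and choose each label $y_j$ to contradict the learner. Choose $u$ to be constant on each consecutive block of $2k$ coordinates, with $\langle u,x(2kj)\rangle=y_j/\sqrt2$. The sum over each block has absolute value at most $\sqrt2$, so $\|u\|^2\le k\cdot2/(2k)=1$. All features have norm at most $\sqrt N$, so the margin is at least $(2N)^{-1/2}$. ∎

## 5. Limitations

The constants are large and have not been optimized. The results concern orders of growth, and we report no experiments. Work is counted in exact real arithmetic, and bit complexity is not analyzed. The scale $\delta$ is an input, as the likelihood is in Gaussian process classification. Finally, the comparison with Bayesian inference is between mistake bounds. We do not claim that TUP approximates the posterior or the Bayes point.
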